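# Minimal subsets of 2-CNFs that force $k$ falsified clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimally unsatisfiable subset (MUS) explains why every assignment falsifies some clause. We study the minimal explanations of why every assignment falsifies at least $k$ clauses, and call them *$k$-critical*. The 1-critical 2-CNFs have been classified, and Kullmann and Clewer recognise them in linear time.

First we show that a $k$-critical 2-CNF has literal degrees at most $2k$ and at most $2k$ unit-clauses, and that an optimal assignment makes two literals true in at most $2k^2$ clauses. All three bounds are attained. Then we prove the main result: however many variables it has, a $k$-critical 2-CNF has treewidth $O(k^3)$ and cutwidth $O(k^5)$, and treewidth $\Omega(k^2)$ does occur. Finally we recognise $k$-critical 2-CNFs in linear time for every fixed $k$.

The exact exponents in the width bounds remain open.

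## 1 Introduction

An MUS is a minimal reason why at least one clause of a formula has to be given up. In MaxSAT one wants to know why at least $k$ clauses have to be given up. The corresponding object is an inclusion-minimal subset in which every assignment falsifies at least $k$ clauses, and we call such a clause-set *$k$-critical*. It need not split into $k$ MUSs: in Example A.1 we have $k=2$, and any two MUSs intersect.

For clauses of length three there is little structure even for $k=1$. Tseitin formulas of connected cubic graphs are minimally unsatisfiable and have unbounded treewidth. For 2-CNFs the picture is different. Abbasizanjani and Kullmann [1] classified the minimally unsatisfiable 2-CNFs (2-MUs), which are built from a few implication chains or from one cyclic chain of cycles. Kullmann and Clewer [10] use this to recognise 2-MUs in linear time, and they propose to judge an explanation by its structure rather than its length. This suggests our question:

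> *Do minimal explanations in 2-CNFs stay structurally simple when they have to account for $k$ falsified clauses?*

We know of no earlier study of this question, but two related kinds of critical graphs have been investigated.

The classical kind are the $\alpha$-critical graphs, where deleting any edge raises the independence number; see [12, Chapter 12]. Hajnal [5] bounded their degrees, and Lovász [11] used multilinear algebra to bound the number of edges inside a minimum vertex cover. Kratsch and Wahlström [9] brought Lovász's method to Almost 2-SAT, the problem of deciding whether some assignment falsifies at most $k$ clauses. Their kernel is a small equivalent instance, but in general not a subset of the input. Critical subsets can be arbitrarily long.

The more recent kind are the critically $k$-frustrated signed graphs of Cappello and Steffen [3]. They correspond to the $k$-critical 2-CNFs that consist of equivalences. Wang [15] proved that their degrees are at most $2k$ and characterised equality, as conjectured in [2]. General 2-CNFs are harder because implications have a direction: two optimal assignments may differ across a cut containing many clauses that neither of them falsifies. Most of our work goes into controlling these clauses.

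Concerning algorithms, Almost 2-SAT is solvable in linear time for fixed $k$ [14]. One call per clause then decides $k$-criticality in quadratic time.

Our results, for $k\ge1$ and 2-CNFs without the empty clause, are as follows.

1. Section 4 bounds the literal degrees and the number of unit-clauses of a $k$-critical 2-CNF by $2k$ (Theorem 4.3). With $2k$ unit-clauses it splits into $k$ MUSs of Family I (Theorem 4.4).
2. Section 5 shows that an optimal assignment of a $k$-critical 2-CNF makes two literals true in at most $2k^2$ clauses (Theorem 5.1). Lemma 5.2, a bound for partial assignments, is the key new step.
3. Section 6 shows that $k$-critical 2-CNFs have treewidth less than $96k^3$ (Theorem 6.3) and cutwidth at most $543k^5$ (Theorem 6.5). Some have treewidth $\Omega(k^2)$ (Theorem 6.7). For simple signed graphs we strengthen Wang's degree bound to carving-width at most $2k$ (Theorem 6.8).
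4. Section 7 decides $k$-criticality in time $2^{O(k^3)}\ell(F)$, where $\ell(F)$ is the formula size (Theorem 7.1).

## 2 Preliminaries

### 2.1 Clause-sets and costs

We use the notation of [10]. Throughout, $F$ is a clause-set whose clauses have length one or two. Its numbers of variables, clauses, unit-clauses and literal occurrences are $n(F)$, $c(F)$, $u(F)$ and $\ell(F)$. The degree $\mathrm{ld}_F(x)$ of a literal $x$ is the number of clauses containing it. A clause is *positive* or *negative* if all its literals are, and *mixed* otherwise.

A **partial assignment** is a map $\alpha:\mathrm{var}(F)\to\{0,\frac12,1\}$, where $\frac12$ means "unassigned". It is **total** if it avoids $\frac12$. We put $\alpha(\overline v):=1-\alpha(v)$ and

$$\alpha(C):=\sum_{x\in C}\alpha(x),\qquad w(\alpha,C):=\max(0,\,1-\alpha(C)),\qquad \mathrm{cost}(\alpha):=\sum_{C\in F}w(\alpha,C).$$

So the cost of a total assignment is the number of clauses it falsifies. The minimum over all total assignments is $\mathrm{cost}(F)$, and the total assignments attaining it are **optimal**. A clause $C$ is **exact** for $\alpha$ if $\alpha(C)=1$, and **inexact** otherwise.

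**Definition 2.1.** For $k\ge1$, the clause-set $F$ is **$k$-critical** if $\mathrm{cost}(F)=k$ and $\mathrm{cost}(F\setminus\{C\})<k$ for all $C\in F$.

Equivalently, $\mathrm{cost}(F)=k$ and every $C\in F$ is falsified by some optimal assignment, which we call a **witness** for $C$. Removing a clause lowers the cost by at most one. Hence every $F$ with $\mathrm{cost}(F)\ge k$ has a $k$-critical subset.

**Definition 2.2.** For partial assignments $\alpha,\beta$:

- $\alpha\sqcap\beta$ takes their common value where they agree, and is $\frac12$ elsewhere;
- $\alpha\triangleright\beta$ equals $\alpha$ on the variables assigned by $\alpha$, and equals $\beta$ elsewhere.

A **meet** of $F$ is a partial assignment $\varphi_1\sqcap\dots\sqcap\varphi_m$, where $m\ge1$ and all $\varphi_i$ are optimal.

### 2.2 Graphs and digraphs

The multigraph $G(F)$ has vertex-set $\mathrm{var}(F)$, and each binary clause is an edge joining its two variables. For a vertex-set $Y$, let $\partial Y$ be the set of edges with exactly one end in $Y$. The widths of $F$ are those of $G(F)$:

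- The **cutwidth** is the least $w$ such that some linear order of the vertices has $|\partial Y|\le w$ for all initial segments $Y$.
- A *tree decomposition* assigns a bag of vertices to each node of a tree. Every edge must lie inside a bag, and the bags containing a given vertex must form a non-empty subtree. The **treewidth** is the least possible maximum bag size, minus one.

We need the linear representability of gammoids (Mason [13]). Applied to the line digraph and combined with Menger's theorem, it reads as follows.

**Theorem 2.3.** Let $S$ be a set of $m$ arcs of a digraph. For an arc-set $X$, let $\rho(X)$ be the least size of an arc-set meeting every walk whose first arc is in $S$ and whose last arc is in $X$. Then there are vectors $g(e)\in\mathbb R^m$, one per arc, with $\rho(X)=\dim\mathrm{span}\,g(X)$ for all $X$. In particular $g(S)$ is a basis.

## 3 Review of the case $k=1$

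The 1-critical clause-sets are the 2-MUs. We recall from [10, Sections 3 and 4], where the original sources are given:

- Every literal of a 2-MU has degree at most $2$.
- A 2-MU has at most two unit-clauses.
- The 2-MUs with two unit-clauses form **Family I**. They consist of $\{x\},\{y\}$ and an implication chain $x\to\dots\to\overline y$ without repeated variables, possibly of length zero.
- 2-MUs are recognised in linear time.

Size and deficiency are unbounded already here, as the 2-MUs $v_1\leftrightarrow v_2\leftrightarrow\dots\leftrightarrow v_n\leftrightarrow\neg v_1$ show. Of the facts above, our proofs use only the description of Family I.

## 4 Degrees and unit-clauses

### 4.1 Meets are cheap

The next inequality is a form of the persistency argument from roof duality [6]; see [7] for the view via bisubmodular relaxations. We keep track of a slack term $s$, which will drive the induction in Lemma 5.2.

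**Lemma 4.1.** Let $\alpha$ be a partial and $\varphi$ a total assignment. Let $s$ be the number of clauses $C$ with $\alpha(C)=\frac32$ and $\varphi(C)=0$. Then

$$2\,\mathrm{cost}(\alpha\sqcap\varphi)+\mathrm{cost}(\alpha\triangleright\varphi)+s\;\le\;2\,\mathrm{cost}(\alpha)+\mathrm{cost}(\varphi).$$

*Proof.* We compare the contributions of a single clause $C=\{a,b\}$. A unit-clause is treated as having a second literal to which every partial assignment gives the value $0$. Only the third case below can contribute to $s$.

1. *Both literals are assigned by $\alpha$.* Then $(\alpha\sqcap\varphi)(C)$ is the mean of $\alpha(C)$ and $\varphi(C)$. By convexity, $2w(\alpha\sqcap\varphi,C)\le w(\alpha,C)+w(\varphi,C)$. Moreover $w(\alpha\triangleright\varphi,C)=w(\alpha,C)$.
2. *At most one literal is assigned by $\alpha$, and if there is one, $\varphi$ agrees with $\alpha$ on it.* On $C$ we have $\alpha\sqcap\varphi=\alpha$ and $\alpha\triangleright\varphi=\varphi$, so equality holds.
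3. *Only $a$ is assigned by $\alpha$, and $\alpha(a)\ne\varphi(a)$.* Then $w(\alpha\sqcap\varphi,C)=0$. If $\alpha(a)=0$, the left side gets at most $1$ and the right side at least $1$. If $\alpha(a)=1$, then $\alpha\triangleright\varphi$ satisfies $C$, and $C$ contributes $w(\varphi,C)$ to $s$. ∎

If $\varphi$ is optimal, then $\mathrm{cost}(\alpha\triangleright\varphi)\ge\mathrm{cost}(\varphi)$. This gives:

**Corollary 4.2.** Let $\mathrm{cost}(F)=k$, and let $\varphi$ in Lemma 4.1 be optimal. Then

$$\mathrm{cost}(\alpha\sqcap\varphi)\le\mathrm{cost}(\alpha)-\tfrac s2,\qquad \mathrm{cost}(\alpha\triangleright\varphi)\le2\,\mathrm{cost}(\alpha)+k.$$

By induction, every meet of $F$ has cost at most $k$.

**Theorem 4.3.** If $F$ is $k$-critical, then $\mathrm{ld}_F(x)\le2k$ for all literals $x$, and we have $u(F)\le2k$ and $c(F)\le2k\,n(F)$.

*Proof.* Let $x$ occur in $F$. Choose a witness for each clause containing $x$, and let $\alpha$ be the meet of these witnesses. Then $\alpha(x)=0$, and no clause containing $x$ has a literal of value $1$. So each binary clause containing $x$ contributes at least $\frac12$ to $\mathrm{cost}(\alpha)\le k$, and $\{x\}$, if present, contributes $1$.

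Thus $\mathrm{ld}_F(x)\le2k$, and $\mathrm{ld}_F(x)+1\le2k$ if $\{x\}\in F$. Summing over all literals gives $2c(F)=\ell(F)+u(F)\le4k\,n(F)$.

Finally, every unit-clause has a witness, so it contributes at least $\frac12$ to the cost of the meet of all optimal assignments. Hence $u(F)\le2k$. ∎

The bounds on degrees and unit-clauses are attained for every $k$ (Example A.2).

### 4.2 The largest number of unit-clauses

**Theorem 4.4.** A $k$-critical $F$ with $u(F)=2k$ is the union of $k$ pairwise clause-disjoint MUSs of Family I.

*Proof.* No literal $x$ is true in all optimal assignments. Otherwise no clause contains $x$, since every clause has a witness, and then making $x$ false preserves optimality. So the meet of all optimal assignments assigns no variable, and its cost is $u(F)/2=k$. Applying Corollary 4.2 with all optimal assignments in turn gives

$$\mathrm{cost}(\alpha)\ge k\quad\text{for every partial assignment }\alpha.\tag{1}$$

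Flip literals so that the all-true assignment is optimal. There are then exactly $k$ negative clauses; let $q$ of them be unit-clauses. Form a digraph on $\mathrm{var}(F)$ and two new vertices $\sigma,\tau$, with

- an arc $\sigma\to v$ for each clause $\{v\}$;
- an arc $u\to v$ for each mixed clause $\{\overline u,v\}$;
- an arc $v\to\tau$ for each occurrence of $\overline v$ in a negative clause.

Exactly $2k-q$ arcs leave $\sigma$, and exactly $2k-q$ arcs enter $\tau$.

For $Y\subseteq\mathrm{var}(F)$, let $\alpha_Y$ be $1$ on $Y$ and $\frac12$ elsewhere. Checking each type of clause shows that $2\,\mathrm{cost}(\alpha_Y)-q$ arcs leave $Y\cup\{\sigma\}$. By (1) this is at least $2k-q$. So by Menger's theorem there are $2k-q$ arc-disjoint paths from $\sigma$ to $\tau$, and they use all arcs at $\sigma$ and $\tau$.

For a negative clause $C$, let $F_C$ consist of $C$ and the clauses along the $|C|$ paths that end with arcs of $C$. These $k$ sets are pairwise disjoint and unsatisfiable, and each has exactly two unit-clauses. Choose an MUS in each of them. The union of these MUSs has cost at least $k$, so it equals $F$. Therefore the sets $F_C$ partition $F$, and each is a 2-MU with two unit-clauses. ∎

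## 5 Counting inexact clauses

### 5.1 Total assignments

The method of this subsection is Lovász's [11], combined with gammoids as in the "representative pairs" of Kratsch and Wahlström [9, Lemma 2]. We need the bound also for assignments that are not optimal.

**Theorem 5.1.** Let $F$ be $k$-critical, and let $\theta$ be a total assignment of cost $t$. Then at most $2t^2$ clauses have $\theta(C)=2$.

*Proof.* Flip literals so that $\theta$ is all-true. We must count the binary positive clauses. There are $t$ negative clauses; let $p$ of them be binary. Form a digraph on $\mathrm{var}(F)$ and some new vertices, with the following arcs:

- for each occurrence of $\overline v$ in a negative clause, an *entry arc* from a new vertex to $v$;
- for each mixed clause $\{\overline u,v\}$, an arc $v\to u$ (the direction in which falsity propagates);
- for each occurrence of $v$ in a positive clause, an *exit arc* from $v$ to a new vertex.

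Every arc belongs to exactly one clause. A *route* is a walk starting with an entry arc. Take $\rho$ and $g$ from Theorem 2.3, with $S$ the set of the $m=t+p$ entry arcs. Call the positive clauses and the binary negative clauses *terminal*. An arc-set *covers* a clause if it contains one of the arcs of that clause.

**(a)** *If $X$ covers all terminal clauses, then $\rho(X)\ge p+k$.*

Let $Y$ be a set of $\rho(X)$ arcs meeting all routes with last arc in $X$. Let $R$ be the set of variables reached by routes avoiding $Y$, and let the total assignment $\psi$ be false exactly on $R$. Then:

- Every binary negative clause has an arc in $Y$, because an entry arc in $X$ is itself a route.
- A negative clause falsified by $\psi$ has no variable in $R$, so all its arcs are in $Y$.
- The arc of a falsified mixed clause leaves $R$, so it is in $Y$.
- A falsified positive clause has an exit arc in $X$ with tail in $R$, and this arc must be in $Y$.

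Hence $|Y|\ge p+\mathrm{cost}(\psi)\ge p+k$.

**(b)** *For every binary positive clause $C$ there is an arc-set $X_C$ covering all other terminal clauses, with $\rho(X_C)\le p+k-1$.*

Let $\psi$ be a witness for $C$, and let $R$ be the set of its false variables. Put into $Y$:

- for each negative clause satisfied by $\psi$, all its arcs except one that leads into $R$;
- all arcs of the falsified negative and mixed clauses;
- one arc of each falsified positive clause other than $C$.

Then $|Y|=p+k-1$, and routes avoiding $Y$ visit no variable outside $R$. Let $X_C$ consist of $Y$ and all exit arcs with tail outside $R$. This set covers all terminal clauses other than $C$, and $Y$ meets every route with last arc in $X_C$. This proves (b).

By (a) and (b), neither of the two vectors belonging to the arcs of $C$ lies in the span of $g(X_C)$. So some $\lambda_C\in\mathbb R^m$ is orthogonal to $g(X_C)$ but to neither of these two vectors. For a binary terminal clause $D$ with arcs $e,e'$, define the quadratic form

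$$Q_D(\lambda):=\langle\lambda,g(e)\rangle\,\langle\lambda,g(e')\rangle .$$

Then $Q_D(\lambda_C)\ne0$ iff $D=C$. In a vanishing linear combination of the $Q_D$, all positive clauses therefore have coefficient zero. The remaining $p$ forms are distinct monomials in the coordinates $\langle\lambda,g(e)\rangle$, $e\in S$. Thus all $Q_D$ are linearly independent.

The quadratic forms on $\mathbb R^m$ form a space of dimension $\binom{m+1}2$. Since $p\le t$, the number of binary positive clauses is at most

$$\binom{t+p+1}2-p\;\le\;\binom{2t+1}2-t\;=\;2t^2.\qquad∎$$

For $t=k$ the bound is attained (Example A.2).

### 5.2 Partial assignments

A clause with one true and one unassigned literal costs nothing, so the cost bound for meets does not count such clauses. We remove them in rounds, each of which lowers the cost.

**Lemma 5.2.** Let $F$ be $k$-critical, and let $\alpha$ be a partial assignment with $\mathrm{cost}(\alpha)\le k$. Then at most $2\,\mathrm{cost}(\alpha)\cdot(18k^2+1)$ clauses have $\alpha(C)=\frac32$.

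*Proof.* We use induction on the non-negative integer $2\,\mathrm{cost}(\alpha)$. If there is no such clause, we are done. Otherwise let $\varphi$ be a witness for one of them, so that $s\ge1$ in Lemma 4.1. Put $\alpha':=\alpha\sqcap\varphi$ and $\theta:=\alpha\triangleright\varphi$. By Corollary 4.2,

$$0\le2\,\mathrm{cost}(\alpha')\le2\,\mathrm{cost}(\alpha)-s,\qquad\mathrm{cost}(\theta)\le3k.$$

Consider any clause $C=\{a,b\}$ with $\alpha(a)=1$ and $\alpha(b)=\frac12$. At least one of the following holds.

- $\varphi(a)=1$. Then $\alpha'(C)=\frac32$, and the induction hypothesis bounds the number of these clauses.
- $\varphi(b)=1$. Then $\theta(C)=2$, which by Theorem 5.1 holds for at most $18k^2$ clauses.
- $\varphi(C)=0$. There are $s$ such clauses.

As $s\ge1$, the total is at most

$$(2\,\mathrm{cost}(\alpha)-s)(18k^2+1)+18k^2+s\;\le\;2\,\mathrm{cost}(\alpha)\,(18k^2+1).\qquad∎$$

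**Corollary 5.3.** Let $F$ be $k$-critical. Every optimal assignment has at most $3k^2$ inexact clauses, and every meet has at most $42k^3$.

*Proof.* An optimal assignment has at most $k+2k^2$ inexact clauses by Theorem 5.1. For a meet $\alpha$:

- at most $2k$ clauses have $\alpha(C)<1$, since $\mathrm{cost}(\alpha)\le k$;
- at most $36k^3+2k$ have $\alpha(C)=\frac32$, by Lemma 5.2;
- at most $2k^2$ have $\alpha(C)=2$, since $\alpha$ extends to an optimal assignment. ∎

**Question 5.4.** Does every meet of a $k$-critical 2-CNF have only $O(k^2)$ inexact clauses? The proof of Theorem 6.3 would then give treewidth $O(k^2)$, matching Theorem 6.7.

## 6 The width of critical 2-CNFs

### 6.1 Cells and treewidth

In this subsection and the next, $F$ is $k$-critical and $\varphi_0$ is a fixed optimal assignment.

**Definition 6.1.** For an optimal $\psi$, let $D(\psi):=\{v:\psi(v)\ne\varphi_0(v)\}$. We say that $\psi$ **cuts** the edges in $\partial D(\psi)$.

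- A **cell** is an intersection of any number of sets of the form $D(\psi)$ or $\mathrm{var}(F)\setminus D(\psi)$. The empty intersection is $\mathrm{var}(F)$.
- A **piece** is the vertex-set of a connected component of the subgraph of $G(F)$ induced by a cell.
- The **$\psi$-parts** of a piece $Y$ are the components that remain of $Y$ after deleting the edges cut by $\psi$. They are again pieces.
- The **height** $h(Y)$ of a piece is the largest number of edges inside $Y$ cut by a single optimal assignment.

The next lemma bounds the boundary of a piece independently of the number of assignments that define it.

**Lemma 6.2.** Let $Y$ be a piece.

1. $|\partial Y|\le84k^3$.
2. $h(Y)\le6k^2$.
3. If $h(Y)=0$, then $Y$ contains at most $3k^2$ edges, and so $|Y|\le3k^2+1$.

*Proof.* For Part 1, let $Y$ be a component of the cell

$$W=\bigcap_{\psi\in\Psi_0}\bigl(\mathrm{var}(F)\setminus D(\psi)\bigr)\;\cap\;\bigcap_{\psi\in\Psi_1}D(\psi).$$

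Then $\partial Y\subseteq\partial W$. Let $\alpha$ be the meet of $\Psi_0\cup\{\varphi_0\}$, and let $\beta$ be the meet of $\Psi_1$. (If $\Psi_1$ is empty, omit all conditions on $\beta$.) We have

$$v\in W\iff\alpha(v)=\varphi_0(v)\ \text{ and }\ \beta(v)=1-\varphi_0(v).$$

Suppose that $\{a,b\}\in F$ is exact for both $\alpha$ and $\beta$, and that $\mathrm{var}(a)\in W$. Then $\alpha(b)=1-\alpha(a)$ is not $\frac12$, so $\alpha(b)=\varphi_0(b)$. Moreover $\beta(b)=1-\beta(a)=\alpha(a)=1-\varphi_0(b)$. Hence $\mathrm{var}(b)\in W$. So every edge of $\partial W$ is inexact for $\alpha$ or for $\beta$, and Corollary 5.3 gives Part 1.

If $\psi$ cuts $C$, then $\psi(C)\ne\varphi_0(C)$, so $C$ is inexact for one of these two optimal assignments. Corollary 5.3 gives Part 2.

An edge that is exact for $\varphi_0$ is cut by each of its witnesses. So if $h(Y)=0$, all edges inside $Y$ are inexact for $\varphi_0$. As $Y$ is connected, Part 3 follows. ∎

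**Theorem 6.3.** Every $k$-critical 2-CNF has treewidth less than $96k^3$.

*Proof.* The components of $G(F)$ are pieces, and it suffices to treat one of them. With this component as root, we build a tree of pieces.

- A piece $Y$ with $h(Y)=0$ is a leaf, with bag $Y$.
- Otherwise choose an optimal $\psi$ that cuts an edge inside $Y$. The children of $Y$ are its $\psi$-parts, which are proper subsets of $Y$. The bag of $Y$ consists of those vertices of $Y$ that lie on an edge of $\partial Y$, or on an edge inside $Y$ cut by $\psi$.

By Lemma 6.2 every bag has at most $84k^3+12k^2\le96k^3$ vertices.

Each edge lies inside a leaf or is cut at some node, so it lies inside a bag. The pieces containing a given vertex $v$ form a path from the root to a leaf, and the bag of that leaf contains $v$. If $v$ is in the bag of an inner node, then it lies on a boundary edge of the child containing it, and so it is in that child's bag. Thus the bags containing $v$ form a subtree. ∎

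### 6.2 Cutwidth

For a linear layout we must limit the branching of this tree. We do so by choosing $\psi$ carefully.

**Lemma 6.4.** Let $Y$ be a piece with $h(Y)=h\ge1$. Then there is an optimal $\psi$ cutting $h$ edges inside $Y$ such that all $\psi$-parts of $Y$, except at most one, have height less than $h$.

*Proof.* Height is monotone under inclusion. Consider the optimal $\psi$ that cut $h$ edges inside $Y$. If one of them has no part of height $h$, we are done. Otherwise choose such a $\psi$ together with a $\psi$-part $Z$ of height $h$, so that $|Z|$ is as large as possible.

Suppose that another $\psi$-part $Z'$ has height $h$. Then some optimal $\psi'$ cuts $h$ edges inside $Z'$, and hence cuts no other edge inside $Y$. Since $Y$ is connected, some edge joins $Z$ to $Y\setminus Z$. Neither this edge nor any edge inside $Z$ is cut by $\psi'$. So $Z$ is properly contained in a $\psi'$-part of $Y$, which has height $h$ by monotonicity. This contradicts the choice of $\psi$ and $Z$. ∎

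**Theorem 6.5.** Every $k$-critical 2-CNF has cutwidth at most $543k^5$.

*Proof.* We show by induction on $h$ that a piece $Y$ of height $h$ induces a subgraph of cutwidth at most $3k^2+90k^3h$. The theorem follows by applying this to the components of $G(F)$, since $h\le6k^2$. The case $h=0$ is Part 3 of Lemma 6.2.

For $h\ge1$, put $Y_0:=Y$. Given a piece $Y_i$ of height $h$, take $\psi_i$ from Lemma 6.4. Let $Y_{i+1}$ be the $\psi_i$-part of $Y_i$ of height $h$; if there is none, put $Y_{i+1}:=\emptyset$ and stop. The sets $Y_i$ strictly decrease, so the process ends.

List the vertices of $Y_0\setminus Y_1$ first, then those of $Y_1\setminus Y_2$, and so on. Within $Y_i\setminus Y_{i+1}$, list the $\psi_i$-parts one after another, each in the order given by induction.

Consider an initial segment whose last vertex lies in the part $Z\subseteq Y_i\setminus Y_{i+1}$. All later vertices lie in $Y_i$. An edge from the segment to a later vertex therefore lies in $\partial Y_i$, or is an edge inside $Y_i$ cut by $\psi_i$, or lies inside $Z$. The first two kinds number at most $84k^3+6k^2\le90k^3$. By induction the third kind numbers at most $3k^2+90k^3(h-1)$. ∎

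### 6.3 A quadratic lower bound

A proper vertex colouring is *harmonious* if every pair of colours appears on at most one edge.

**Lemma 6.6.** Let $k\ge2$, and let $H$ be a graph without isolated vertices that has a harmonious colouring $\chi:V(H)\to\{0,\dots,k\}$. Then $H$ is a subgraph of $G(F)$ for some $k$-critical $F$.

*Proof.* Add disjoint new edges to $H$ until every pair of distinct colours appears exactly once. With new variables $z_0,\dots,z_k$, let $F$ consist of the clauses

$$\{\overline{z_i}\}\ \ (0\le i\le k),\qquad\{\overline v,z_{\chi(v)}\}\ \ (v\in V(H)),\qquad\{u,v\}\ \ (uv\in E(H)).$$

Given a total assignment, call colour $i$ *quiet* if all clauses containing the variable $z_i$ are satisfied. All vertices of a quiet colour are false. With $j$ quiet colours, the cost is therefore at least $(k+1-j)+\binom j2\ge k$.

For an edge $uv$, make false exactly $z_{\chi(u)}$, $z_{\chi(v)}$ and all vertices of these two colours. This falsifies precisely $\{u,v\}$ and the unit-clauses of the other $k-1\ge1$ colours. Making $v$ true then falsifies $\{\overline v,z_{\chi(v)}\}$ in place of $\{u,v\}$. So $\mathrm{cost}(F)=k$, and every clause has a witness. ∎

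**Theorem 6.7.** There is $\varepsilon>0$ such that, for all sufficiently large $k$, some $k$-critical 2-CNF has treewidth at least $\varepsilon k^2$.

*Proof.* There is $\gamma>0$ such that, for all large even $N$, some cubic graph on $N$ vertices has treewidth at least $\gamma N$ (take cubic expanders; see [4]). Let $q$ be the largest even number with $7q+4\le k+1$, and take such a graph with $N=q^2$.

Colour it properly with four colours, and split the colour classes into at most $q+4$ classes of size at most $q$. Each class meets at most $3q$ edges. Now subdivide every edge once. Colour the new vertices greedily with $6q$ new colours, so that two of them differ whenever their edges meet a common class.

The resulting colouring is harmonious and uses at most $7q+4$ colours. Subdivision does not lower treewidth, so Lemma 6.6 gives a $k$-critical $F$ of treewidth at least $\gamma q^2$. ∎

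### 6.4 Signed graphs

For signed graphs the cells give a linear bound. A signed graph asks for $u\leftrightarrow v$ on its positive edges and for $u\leftrightarrow\neg v$ on its negative edges. It is *critically $k$-frustrated* if the least number of violated edges is $k$, and deleting any edge lowers this number [3].

A graph has *carving-width* at most $w$ if its vertex-set can be recursively split in two, down to single vertices, so that every set $Y$ arising has $|\partial Y|\le w$. In particular its degrees are then at most $w$.

**Theorem 6.8.** Every critically $k$-frustrated simple signed graph has carving-width at most $2k$.

*Proof.* Ignore isolated vertices, and write each edge as its two clauses. The resulting $F$ has cost $k$, and the complement of an optimal assignment is optimal. Split the vertex-set successively by the sets $D(\psi)$, for all optimal $\psi$. Every set $W$ arising is a cell.

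Write $W$ as in the proof of Lemma 6.2. The meet of $\varphi_0$, the members of $\Psi_0$, and the complements of the members of $\Psi_1$ assigns exactly the variables in $W$. Its cost is at most $k$ by Corollary 4.2, and each signed edge leaving $W$ contributes $\frac12$ to it. So at most $2k$ signed edges leave $W$.

Now let $W$ be one of the final cells. An edge inside $W$ is violated by some optimal assignment. On $W$ that assignment equals $\varphi_0$ or its complement, so $\varphi_0$ violates the edge too. The edge thus contributes $1$ to the cost of the meet. Hence at most $2k$ signed edges meet $W$ at all, and $W$ can be split further in any way. ∎

## 7 Deciding $k$-criticality

The algorithm of [10] for $k=1$ reduces the input and compares the result with a known list of normal forms. For general $k$, the width bound takes the place of such a list.

**Theorem 7.1.** Given $F$ and $k\ge1$, one can decide in time $2^{O(k^3)}\ell(F)$ whether $F$ is $k$-critical.

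*Proof.* Given an $n$-vertex graph and a number $w$, Korhonen's algorithm [8] runs in time $2^{O(w)}n$. It either reports that the treewidth exceeds $w$, or returns a tree decomposition of width at most $2w+1$. Run it on $G(F)$ with $w=96k^3$. In the first case reject, which is correct by Theorem 6.3.

Otherwise we use standard dynamic programming. We may assume that the tree has $O(n(F))$ nodes and maximum degree three. Allocate each clause to one bag containing its variables.

Consider a tree edge, one of its two sides, and an assignment to the variables shared by its two bags. We compute the least number of clauses allocated to that side that are falsified by a total extension of this assignment. One pass towards a root and one pass away from it yield all these numbers, in time $2^{O(w)}\ell(F)$.

Adding the values around a node to the contribution of its own clauses gives, for each assignment to its bag, the least cost of a total extension. From these tables we read off $\mathrm{cost}(F)$ and, for each clause, the least cost of a total assignment falsifying it. Accept iff all these values equal $k$. ∎

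**Question 7.2.** For fixed $k$, a $k$-critical subset of a 2-CNF of cost at least $k$ can be found in quadratic time, by trying to delete each clause in turn and using [14]. Is linear time possible for every fixed $k\ge2$?

## 8 Summary and Outlook

We asked whether the simplicity of 2-MUs extends to minimal explanations of $k$ falsified clauses, and for every fixed $k$ it does. The degree and unit-clause bounds grow linearly in $k$, and the extreme case for unit-clauses still consists of chains from Family I (Section 4). An optimal assignment makes exactly one literal true in all but $O(k^2)$ clauses (Section 5). The variables can be ordered so that only $O(k^5)$ clauses cross any point of the order (Section 6). Recognition takes linear time (Section 7).

We have not determined the exponents. The largest treewidth lies between $\Omega(k^2)$ and $O(k^3)$, and a positive answer to Question 5.4 would close this gap. For cutwidth the gap is wider. Question 7.2 concerns finding critical subsets faster. A further goal is an explicit description of the 2-critical 2-CNFs, as detailed as the classification of 2-MUs in [1].

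## A Examples

**Example A.1 (no two disjoint MUSs).** Let

$$F=\bigl\{\{\overline a\},\{\overline b\},\{\overline c\},\{a,b\},\{a,c\},\{b,c\}\bigr\}.$$

An assignment with $j$ false variables has cost $3-j+\binom j2$. The minimum is $2$, attained for $j\in\{1,2\}$, and every clause has a witness. So $F$ is 2-critical. Its three MUSs each consist of a binary clause and the two corresponding unit-clauses, so any two of them intersect.

**Example A.2 (sharpness).** The union of $k$ variable-disjoint copies of $\{\{x\},\{\overline x\}\}$ is $k$-critical and has $2k$ unit-clauses.

For the other two bounds, split $2k+2$ variables into $k+1$ couples. Take the clause $\{\overline u,\overline v\}$ for each couple, and the clause $\{u,v\}$ for every other pair of variables. Suppose that an assignment has $j$ false variables, which meet $i$ couples. Then $j-i$ couples are entirely false, and the cost is

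$$(k+1-i)+\binom j2-(j-i)=k+1+\binom j2-j.$$

This is at least $k$, with equality iff $j\in\{1,2\}$. Each negative clause has a witness with $j=1$, and each positive clause has one with $j=2$. So the clause-set is $k$-critical.

Every positive literal has degree $2k$, attaining the degree bound of Theorem 4.3. An assignment with $j=1$ makes both literals true in $2k(k+1)-2k=2k^2$ clauses, attaining the bound of Theorem 5.1.
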